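# Multilevel Schwarz methods and the circuit depth of finite element Dirichlet problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the parallel time needed to solve Dirichlet problems discretized by piecewise linear finite elements. The mesh is any shape regular simplicial mesh with $N$ unknowns. It may be graded and need not come from a hierarchy. The stiffness matrix is assumed only to be stable in the $H^1_0$ norm, with constant $\kappa$, so the coefficients may be measurable and nonsymmetric. Let $n$ be the sum of $\kappa$, the word length of the data, $\log(1/\varepsilon)$, and the logarithm of the ratio of the domain diameter to the smallest mesh size. We construct Boolean circuits of size $Nn^{O(1)}$ and depth $O(\log N+\log^2 n)$ that read the matrix and the right hand side and return the solution with relative error $\varepsilon$. The circuit depends on the mesh, and its construction is not counted. If $n$ is polylogarithmic in $N$, the size is nearly linear and the depth is $O(\log N)$, which is optimal in general. The usual multilevel iterations take time of order $\log N\,\log(1/\varepsilon)$. We also show that a bound of smaller order than $\log^2 n$ for the second term would improve on repeated squaring for directed reachability.

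*Mathematics Subject Classification:* 65N55, 65Y05, 65F10, 65N30

## 1. Introduction

Additive multilevel methods were designed for parallel computers; cf. Bramble, Pasciak and Xu [3] and Dryja and Widlund [6]. Zhang [24] and Oswald [15] proved that their condition numbers are bounded independently of the number of levels. This settles the work per digit, but not the parallel time. With $N$ unknowns, one iteration takes time of order $\log N$, because a coarse residual is a sum of many fine ones. A relative error $\varepsilon$ therefore takes time $\log N\,\log(1/\varepsilon)$. Discretization accuracy takes time $\log^2N$, also with full multigrid; cf. Brandt [4]. The known lower bound is of order $\log N$; cf. Worley [23].

Fast transforms attain this lower bound, in arithmetic operations, for separable model problems. The multigrid variants of Gannon and Van Rosendale [8] and Frederickson and McBryan [7] use otherwise idle processors; see Matheson and Tarjan [14] for an assessment. Pan and Reif [19] give a logarithmic time bound at discretization accuracy for piecewise constant coefficients, under hypotheses on the solution and on the inner iteration. For bounded measurable coefficients, hierarchical matrices [2] and Owhadi's method [16] have nearly linear work, but treat the levels in succession. The solver of Sachdeva and Zhao [21] for general graph Laplacians has depth $O(\log^2N\log\log N\log(1/\varepsilon))$. With dense matrix products, Csanky's method [5] has depth $O(\log^2N)$, and Newton's iteration [17], started from an optimal preconditioner, has depth $O(\log N\log\log(1/\varepsilon))$. For rough coefficients and $\varepsilon=1/N$, we know of no published algorithm of depth $O(\log N)$, even with polynomial work.

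In this paper, we obtain this depth with nearly linear work. We consider piecewise linear elements with Dirichlet conditions on any shape regular mesh, and any stiffness matrix with stability constant $\kappa$ in the $H^1_0$ norm. Let $2^{-L}$ be the smallest mesh size relative to the domain, let $w$ be the word length, and put $n=L+\kappa+w+\log_2(1/\varepsilon)$. We show that the system can be solved with

$$\text{depth } O(\log N+\log^2 n)\qquad\text{and}\qquad Nn^{O(1)}\text{ bit operations.}$$

The constants depend only on the dimension and the shape regularity. The matrix is an input, so all setup that involves the coefficients is included. Only a computation that depends on the mesh and the parameters is done in advance. The depth is $O(\log N)$ whenever $n\le 2^{O(\sqrt{\log N})}$.

Our starting point is the matrix of interactions between the subspaces of all levels, which is the main object of Sect. 3 of [24]; see also Griebel [10]. Zhang estimates the size of its entries by a strengthened Cauchy–Schwarz inequality, which is not available for measurable coefficients. We use only its pattern of zeros. This pattern has small weak coloring numbers in the sense of Kierstead and Yang [11]. We prove that the first $k$ Krylov vectors of every such matrix can be computed exactly, with a depth that exceeds $O(\log N)$ only by an additive term polylogarithmic in $k$, the word length and the coloring number. The iteration count thus almost disappears from the parallel time. A crude condition number estimate then suffices, and we prove one for arbitrary meshes and domains.

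Two ingredients are adapted from earlier work. Overlapping the inner iterations of a recursive elimination is the stream contraction of Pan and Reif [18], applied to Newton's iteration by Reif [20]. Local spaces of small dimension, defined by averages over subcubes, appear in [2], in Målqvist and Peterseim [13], and for graded meshes in [1]. A hierarchy of boxes laid over an unstructured mesh is also used in [9].

The result concerns complexity. The exponent of $n$ is large, and we do not propose the method for practical use. Natural boundary conditions are not treated.

Section 2 contains the main theorem and the method, and Sect. 3 the condition number estimate. The theorem on Krylov vectors is proved in Sect. 4 and applied in Sect. 5. In Sect. 6, we examine the two terms of the depth bound from below.

## 2. A multilevel additive Schwarz method

Let $\mathcal T$ be a conforming simplicial mesh in $R^d$, $d\ge2$, and let $\Omega$ be the interior of the union of its elements. We scale so that $\operatorname{diam}\Omega\le1$. We assume that the diameter of each element is at most $\sigma$ times its inradius. Except in Sect. 4, $c$ and $C$ denote positive constants that depend only on $d$ and $\sigma$.

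Let $\mathcal N$ be any set of $N\ge1$ vertices lying in $\Omega$. All other vertices carry a homogeneous Dirichlet condition, so cracks and perforations are allowed. With the nodal basis functions $\phi_x$, let
$$V=\operatorname{span}\{\phi_x:x\in\mathcal N\}.$$
Functions in $V$ are extended by zero and identified with their nodal vectors. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|v|_1=\|\nabla v\|$. The stiffness matrix of the Laplacian on $V$ is $K_0$.

For $x\in\mathcal N$, let $\omega_x$ be the support of $\phi_x$ and $h_x$ the largest diameter of its elements. By shape regularity, $\omega_x$ has at most $C$ elements, each of diameter at least $ch_x$, and no other vertex lies within distance $ch_x$ of $x$. Let $L$ be the least integer with $2^{-L}<\min_x h_x$. Then $L\ge1$ and
$$N\le C2^{dL},\qquad \|K_0\|_2\le C,\qquad \|K_0^{-1}\|_2\le C2^{dL}.\tag{1}$$
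The last bound follows from $\sum_x h_x^dv(x)^2\le C\|v\|^2$ and Friedrichs' inequality $\|v\|\le|v|_1$.

We wish to solve
$$Ku=b.\tag{2}$$

**Assumption 2.1.** *The real $N\times N$ matrix $K$ satisfies:*

(a) *$K_{xy}=0$ unless $x$ and $y$ are vertices of a common element.*

(b) *The singular values of $K_0^{-1/2}KK_0^{-1/2}$ lie in $[1/\kappa,1]$.*

This holds for the form $\int A\nabla u\cdot\nabla v\,dx$ whenever $A$ is measurable, $|A\zeta|\le|\zeta|$ and $A\zeta\cdot\zeta\ge|\zeta|^2/\kappa$ for all $\zeta\in R^d$. In general, (b) is the continuity bound together with the discrete inf-sup condition. Lower order terms and indefinite problems are therefore covered whenever the discretization is stable.

A *circuit* is a Boolean circuit whose gates have at most two inputs. Its *size* is the number of gates and its *depth* is the length of its longest path. The inputs are the entries of $b$ and the entries of $K$ permitted by (a). They are signed binary numbers with $w$ digits on each side of the binary point.

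**Theorem 2.1.** *Let $\kappa\ge1$, $w\ge1$, $0<\varepsilon\le1/2$, and*
$$n=L+\kappa+w+\log_2(1/\varepsilon).$$
*There is a circuit, determined by $\mathcal T$, $\mathcal N$, $\kappa$, $w$ and $\varepsilon$, with*
$$\text{depth}\le C(\log N+\log^2n),\qquad \text{size}\le Nn^C,$$
*which, for every input $K$ satisfying Assumption 2.1 and every input $b$, returns binary numbers $\tilde u(x)$, $x\in\mathcal N$, of at most $n^C$ digits, such that*
$$|u-\tilde u|_1\le\varepsilon|u|_1 .$$

*Remark 2.1.* Real data can be rounded first. Scale $b$ so that its largest entry has modulus one. By (1), keeping $w=O(L+\log(\kappa/\varepsilon))$ places changes $u$ by a relative error of at most $\varepsilon$. After halving $K$ and $b$, Assumption 2.1 holds with $4\kappa$ in place of $\kappa$. Thus, for bounded $\kappa$, and with $\min h_x$ and $\varepsilon$ bounded below by a fixed power of $1/N$, we have $n=O(\log N)$. The depth is then $O(\log N)$ and the size is $N(\log N)^{O(1)}$.

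We now define the subspaces. For $0\le l\le L$, let
$$X^l=\operatorname{span}\{\phi_x:x\in\mathcal N,\ h_x\le2^{-l}\},$$
so that $V=X^0\supset X^1\supset\dots\supset X^L=\{0\}$. For $0\le l<L$ and $i\in Z^d$, let
$$U_i^l=\operatorname{span}\{\phi_x\in X^l:\ |x-2^{-l}i|_\infty<2^{-l}\}.$$
These functions are supported in the closed cube $Q_i^l$ with center $2^{-l}i$ and side $4\cdot2^{-l}$. Almost every point lies in $4^d$ cubes of each level.

Divide $Q_i^l$ into $M^d$ equal subcubes, where $M=C_0L$ and the integer $C_0=C_0(d,\sigma)$ is fixed in Sect. 3. Let $Z_i^l$ consist of the functions in $U_i^l\cap X^{l+1}$ whose integral over each subcube vanishes. Poincaré's inequality on the subcubes gives
$$\|\phi\|\le CM^{-1}2^{-l}|\phi|_1,\qquad\forall\phi\in Z_i^l.\tag{3}$$

Let $V_i^l$ be the orthogonal complement of $Z_i^l$ in $U_i^l$ with respect to $(\nabla\cdot,\nabla\cdot)$. Let $P_i^l:V\to V_i^l$ be the orthogonal projection in the same inner product. The cube $Q_i^l$ contains at most $C$ nodes with $2^{-l-1}<h_x\le2^{-l}$. Hence
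$$\dim V_i^l\le D:=M^d+C.$$
Each node belongs to at most $2^d$ of the spaces $U_i^l$ on each level. Thus at most $2^dNL$ of the $V_i^l$ are nontrivial.

Choose an orthonormal basis of each $V_i^l$, and let $\Phi$ be the matrix whose columns are all these nodal vectors. Its entries will be rounded in Sect. 5. The matrix $\Phi$ does not depend on $K$.

**Algorithm 2.1.** Form $G=\Phi^TK\Phi$ and $g=\Phi^Tb$. Compute the $t$-th iterate of
$$\xi_0=0,\qquad \xi_{j+1}=\xi_j+\tau G^T(g-G\xi_j),\tag{4}$$
and return $\tilde u=\Phi\xi_t$.

The parameters $\tau$ and $t$ are chosen in Sect. 5. The steps of (4) will not be carried out one after another.

## 3. Condition number estimate

**Theorem 3.1.** *If $C_0$ is large enough, depending only on $d$ and $\sigma$, then*
$$cL^{-1}|v|_1^2\le\sum_{l,i}|P_i^lv|_1^2\le CL\,|v|_1^2,\qquad\forall v\in V.$$

The upper bound follows from $|P_i^lv|_1\le\|\nabla v\|_{L^2(Q_i^l)}$ and the finite overlap on each level. For the lower bound, we first split $v$ into levels.

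**Lemma 3.1.** *Each $v\in V$ can be written as $v=\sum_{l=0}^{L-1}e_l$, with $e_l\in X^l$, in such a way that there are $f_l\in V$ with*
$$(\nabla e_l,\nabla\phi)=(f_l,\phi),\qquad\forall\phi\in X^{l+1},\tag{5}$$
$$2^{-l}\|f_l\|+|e_l|_1+2^l\|e_l\|\le C|v|_1.\tag{6}$$

*Proof.* Put $v_0=v$. For $1\le l\le L$, define $v_l\in X^l$ by
$$(\nabla v_l,\nabla\phi)+4^l(v_l,\phi)=(\nabla v,\nabla\phi),\qquad\forall\phi\in X^l.$$
Taking $\phi=v_l$ gives $|v_l|_1\le|v|_1$ and $2^l\|v_l\|\le|v|_1$. By Friedrichs' inequality, these bounds also hold for $l=0$. Let $e_l=v_l-v_{l+1}$. Since $v_L=0$, the $e_l$ sum to $v$. Subtracting consecutive equations gives (5), with $f_0=4v_1$ and $f_l=4^{l+1}v_{l+1}-4^lv_l$ for $l\ge1$. Inequality (6) follows. $\square$

Fix a smooth function $\theta$, compactly supported in $(-1,1)^d$, with $0\le\theta\le1$ and $\sum_i\theta(\cdot-i)=1$. Let $\theta_i^l(x)=\theta(2^lx-i)$, let $\Pi$ be nodal interpolation, and define
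$$e_i^l=\Pi(\theta_i^le_l)\in U_i^l,\qquad (\eta_i^l)^2=\int_{Q_i^l}\big(4^{-l}f_l^2+|\nabla e_l|^2+4^le_l^2\big)\,dx.$$
Then $\sum_ie_i^l=e_l$, and by (6)
$$\sum_i(\eta_i^l)^2\le C|v|_1^2.\tag{7}$$

**Lemma 3.2.** *Let $z_i^l=e_i^l-P_i^le_i^l$. Then*
$$|e_i^l|_1\le C\eta_i^l,\qquad |z_i^l|_1\le CM^{-1}\eta_i^l.$$

*Proof.* We write $\theta,e,f,\eta$ for $\theta_i^l,e_l,f_l,\eta_i^l$. On an element $T$ with a vertex $x_0$,
$$\Pi(\theta e)=\theta(x_0)e+\Pi\big((\theta-\theta(x_0))e\big).$$
Since $|\theta-\theta(x_0)|\le C2^l\operatorname{diam}T$, an inverse inequality gives
$$\|\nabla\Pi(\theta e)\|_{L^2(T)}\le\|\nabla e\|_{L^2(T)}+C2^l\|e\|_{L^2(T)}.$$
Summing over the elements in the support of $e_i^l$ proves the first bound.

Let $\phi\in Z_i^l$, and put $s_{xy}=\int_\Omega\nabla\phi_x\cdot\nabla\phi_y\,dx$. Then
$$(\nabla e_i^l,\nabla\phi)=(\nabla e,\nabla\Pi(\theta\phi))+\sum_y\phi(y)\sum_xs_{xy}\big(\theta(x)-\theta(y)\big)e(x).\tag{8}$$
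Here $y$ runs over the nodes of $U_i^l$, and $x$ runs over all vertices of $\omega_y$, including the constrained ones.

Since $\Pi(\theta\phi)\in X^{l+1}$, equation (5) bounds the first term of (8) by $C2^l\eta\|\phi\|$.

For the second term, we have $|s_{xy}|\le Ch_y^{d-2}$. For every affine function $p$, we also have $\sum_xs_{xy}p(x)=(\nabla p,\nabla\phi_y)=0$. Taylor expansion of $\theta$ at $y$ therefore gives
$$\Big|\sum_xs_{xy}\big(\theta(x)-\theta(y)\big)\Big|\le C4^lh_y^d.$$
Writing $e(x)=e(y)+(e(x)-e(y))$, we find that the inner sum in (8) is bounded by
$$Ch_y^d\Big(4^l|e(y)|+2^l\max_{\omega_y}|\nabla e|\Big).$$
By the Cauchy–Schwarz inequality and the equivalence of discrete and continuous $L^2$ norms, the second term of (8) is also at most $C2^l\eta\|\phi\|$. Using (3), we obtain
$$|(\nabla e_i^l,\nabla\phi)|\le CM^{-1}\eta\,|\phi|_1.$$
Since $z_i^l$ is the orthogonal projection of $e_i^l$ onto $Z_i^l$, the choice $\phi=z_i^l$ completes the proof. $\square$

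We can now prove the lower bound. By the finite overlap, Lemma 3.2 and (7),
$$\Big|\sum_{l,i}z_i^l\Big|_1\le C\sum_l\Big(\sum_i|z_i^l|_1^2\Big)^{1/2}\le CLM^{-1}|v|_1\le\tfrac12|v|_1,$$
if $C_0$ is large enough. Since $v=\sum P_i^le_i^l+\sum z_i^l$, it follows that
$$\tfrac12|v|_1^2\le\sum_{l,i}(\nabla P_i^lv,\nabla e_i^l)\le\Big(\sum_{l,i}|P_i^lv|_1^2\Big)^{1/2}(CL)^{1/2}|v|_1.$$
This proves Theorem 3.1.

## 4. Simultaneous evaluation of many iterations

This section is purely algebraic, and its constants are absolute.

Let $\Gamma$ be an undirected graph on a linearly ordered set $\Lambda$ of $\nu\ge2$ vertices. A *walk* of length $j$ is a sequence $\lambda_0,\dots,\lambda_j$ in which consecutive terms are equal or adjacent. Its *inner terms* are $\lambda_1,\dots,\lambda_{j-1}$. A matrix $G$ is *supported on* $\Gamma$ if $G(\lambda,\mu)=0$ unless $\lambda$ and $\mu$ are equal or adjacent.

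Let $B_s(\pi)$ be the set of vertices that can be reached from $\pi$ by a walk of length at most $s$ with no term larger than $\pi$. Concatenating walks shows that
$$\mu\in B_s(\pi)\quad\Longrightarrow\quad B_{s'}(\mu)\subset B_{s+s'}(\pi).\tag{9}$$
The weak coloring number of the ordered graph is
$$\operatorname{wcol}_s=\max_\lambda\#\{\pi:\lambda\in B_s(\pi)\}.$$
It is nondecreasing in $s$.

**Theorem 4.1.** *Let $k\ge2$ and $w\ge1$ be integers, and put*
$$s=k\lceil\log_2\nu\rceil,\qquad\rho=\max(\operatorname{wcol}_s,\,s,\,w).$$
*There is a circuit, determined by the ordered graph, $k$ and $w$, of depth $O(\log\nu+\log k\,\log\rho)$ and size $\nu\rho^{O(1)}$, which computes*
$$g,\ Gg,\ \dots,\ G^{k-1}g$$
*exactly, for every matrix $G$ supported on $\Gamma$ and every vector $g$ whose entries are integers of modulus less than $2^w$.*

We shall group the vertices into about $\log\nu/\log\rho$ blocks and eliminate the blocks in turn. Each elimination requires $\log k$ Newton steps, of depth $O(\log\rho)$ each. These steps will be overlapped, so that the number of blocks and the number of steps are added rather than multiplied.

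Let $J=\lceil\log\nu/\log\rho\rceil$, so that $Jk\le s$. Define the *rank* of a vertex by
$$r(\pi)=\min\{m\ge1:\ |B_{mk}(\pi)|\le\rho^m\}.$$
Then $r(\pi)\le J$. Since $B_0(\pi)=\{\pi\}$, we also have
$$|B_{mk}(\pi)|\ge\rho^m,\qquad0\le m<r(\pi).\tag{10}$$
Let $\Lambda_m$ be the set of vertices of rank $m$. The rank need not be monotone in the given order.

We call $\lambda$ and $\mu$ *linked* if they are joined by a walk of length at most $k$ whose inner terms have rank at most $\min(r(\lambda),r(\mu))$.

**Lemma 4.1.** *A vertex $\lambda$ is linked to at most $\rho^4$ vertices of rank at least $r(\lambda)$. For $m<r(\lambda)$, it is linked to at most $\rho^{r(\lambda)-m+4}$ vertices of rank $m$.*

*Proof.* We first show that, for every $\pi$ and every $m\ge1$,
$$\#\{\mu\in B_k(\pi):r(\mu)\ge m\}\le\rho^{\max(r(\pi)-m,\,0)+2}.\tag{11}$$
Let $p=\min(m,r(\pi))$. For each $\mu$ counted in (11), the set $B_{(p-1)k}(\mu)$ has at least $\rho^{p-1}$ elements, by (10). By (9), it is contained in $B_{r(\pi)k}(\pi)$, which has at most $\rho^{r(\pi)}$ elements. No vertex belongs to more than $\operatorname{wcol}_s\le\rho$ of these sets. Their number is therefore at most $\rho^{r(\pi)-p+2}$, which is (11).

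Now fix $\lambda$ and $m\le r(\lambda)$. We count the vertices $\mu$ with $r(\mu)\ge m$ that are joined to $\lambda$ by a walk of length at most $k$ with inner terms of rank at most $m$. Let $\pi$ be the largest term of such a walk. Then both $\lambda$ and $\mu$ lie in $B_k(\pi)$. In particular, there are at most $\rho$ possible $\pi$.

If $\pi\ne\mu$, then $\pi$ is either $\lambda$ or an inner term, so $r(\pi)\le r(\lambda)$. By (11), each such $\pi$ gives at most $\rho^{r(\lambda)-m+2}$ choices of $\mu$. The total count is at most
$$\rho+\rho^{r(\lambda)-m+3}\le\rho^{r(\lambda)-m+4}.$$
The cases $m=r(\lambda)$ and $m<r(\lambda)$ give the two assertions. $\square$

The required integers have modulus at most $2^{kw+s}$. We therefore put $\ell=kw+s+2$ and compute in the ring
$$\mathcal R=(Z/2^\ell Z)[z]/(z^k).$$
It suffices to find
$$\xi=(I-zG)^{-1}g=\sum_{j<k}z^jG^jg.$$
We give the walk $\lambda_0,\dots,\lambda_j$ the weight $z^j\prod_aG(\lambda_{a-1},\lambda_a)$. Walks of length at least $k$ have weight zero. Define:

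- $E(\lambda,\mu)$, the total weight of the walks of positive length from $\lambda$ to $\mu$ whose inner terms have rank less than $\min(r(\lambda),r(\mu))$;
- $Y_m(\lambda,\mu)$, for $\lambda,\mu\in\Lambda_m$, the total weight of the walks from $\lambda$ to $\mu$, including that of length zero, whose inner terms have rank at most $m$.

Both vanish unless $\lambda$ and $\mu$ are linked. Subscripts on $G$, $E$ and vectors refer to the blocks $\Lambda_m$. The following formulas are those of block Gaussian elimination.

**Lemma 4.2.** *We have*
$$E_{pq}=zG_{pq}+\sum_{m<\min(p,q)}E_{pm}Y_mE_{mq},\qquad Y_m=(I-E_{mm})^{-1}.\tag{12}$$
*Moreover, $\xi$ is given by*
$$f_p=g_p+\sum_{m<p}E_{pm}Y_mf_m,\qquad \xi_p=Y_p\Big(f_p+\sum_{q>p}E_{pq}\xi_q\Big).\tag{13}$$

*Proof.* Consider a walk counted by $E_{pq}$ that has inner terms, and let $m$ be their largest rank. Cutting it at its first and last visits to $\Lambda_m$ gives the first identity. Cutting a walk counted by $Y_m$ at all its visits to $\Lambda_m$ gives $Y_m=\sum_jE_{mm}^j$. This sum is finite, since $E$ is divisible by $z$.

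The entry $\xi(\lambda)$ is the sum, over all walks starting at $\lambda$, of the weight times the value of $g$ at the last term. Let $f(\lambda)$ be the part of this sum in which all terms after the first have rank less than $r(\lambda)$. Cutting at the first and last visits to the highest such rank gives the first formula of (13).

For the second formula, follow a walk from $\Lambda_p$ until it first reaches a rank $q>p$, or to its end if it never does. Cut it there, and at the last visit to $\Lambda_p$ up to that point. $\square$

Let $E^{(i)}$ and $Y_m^{(i)}$ be obtained from $E$ and $Y_m$ by deleting all powers $z^j$ with $j\ge2^i$. They too vanish outside the linked pairs. We have $E^{(0)}=0$ and $Y_m^{(0)}=I$. For $i\ge1$, modulo $z^{2^i}$,
$$E^{(i)}_{pq}\equiv zG_{pq}+\sum_{m<\min(p,q)}E^{(i)}_{pm}Y^{(i)}_mE^{(i)}_{mq},\tag{14}$$
$$Y_p^{(i)}\equiv2Y_p^{(i-1)}-Y_p^{(i-1)}\big(I-E_{pp}^{(i)}\big)Y_p^{(i-1)}.\tag{15}$$
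Formula (14) is (12). Formula (15) is Newton's iteration for an inverse. It follows from the identity
$$I-S(2Y-YSY)=(I-SY)^2,$$
applied to $S=I-E_{pp}$ and $Y=Y_p^{(i-1)}$. We evaluate (14) and (15) only at linked pairs, and retain only products whose factors belong to linked pairs.

An element of $\mathcal R$ has $k\ell=\rho^{O(1)}$ bits. Two elements can be multiplied in depth $O(\log\rho)$ and size $\rho^{O(1)}$. Using carry-save addition, $M'$ elements can be added in depth $O(\log M'+\log\rho)$ and size $M'\rho^{O(1)}$; cf. Wegener [22, Ch. 3]. Hence there is a number $\delta=O(\log\rho)$ with the following property.

(S) For every integer $a\ge1$, a signed sum of at most $\rho^{a+9}$ products, each of at most three elements of $\mathcal R$, can be computed in depth $a\delta$, with $\rho^{O(1)}$ gates per product.

**Lemma 4.3.** *The blocks $Y_p^{(i)}$, $E^{(i)}_{pq}$ and $E^{(i)}_{qp}$, $q\ge p$, can all be made available at depth $3\delta(p+i)$. Each value of $i$ requires $\nu\rho^{O(1)}$ gates.*

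*Proof.* We use induction on $i$, and for fixed $i$ on $p$. There is nothing to compute for $i=0$.

Consider a linked pair with $r(\lambda)=p\le r(\mu)$; the transposed case is symmetric. The contribution of a rank $m<p$ to (14) is
$$\sum_{\alpha,\beta\in\Lambda_m}E^{(i)}(\lambda,\alpha)\,Y_m^{(i)}(\alpha,\beta)\,E^{(i)}(\beta,\mu).$$
By Lemma 4.1, there are at most $\rho^{p-m+4}$ choices of $\alpha$, and at most $\rho^4$ choices of $\beta$ for each $\alpha$. All factors are available at depth $3\delta(m+i)$. By (S), this contribution is available at depth
$$3\delta(m+i)+\delta(p-m)\le3\delta(p+i)-2\delta.$$
Adding these contributions and $zG(\lambda,\mu)$, at most $J\le\rho$ terms in all, takes a further depth $\delta$. Thus $E^{(i)}(\lambda,\mu)$ is available at depth $3\delta(p+i)-\delta$.

By induction, $Y_p^{(i-1)}$ is available earlier. Each entry of (15) is a signed sum of at most $2+\rho^4+\rho^8$ products, and takes a further depth $\delta$. This proves the depth bound.

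A product in (14) or (15) is specified by one vertex of lowest rank and at most three further vertices. Each of these is linked to a previously chosen vertex of no higher rank. By Lemma 4.1, there are $O(\nu\rho^{12})$ products, and (S) gives the size bound. $\square$

*Proof of Theorem 4.1.* For $i=\lceil\log_2k\rceil$, Lemma 4.3 provides $E$ and all $Y_m$ at depth $3\delta(J+i)$.

The first formula of (13) has the same form as (14). The schedule of Lemma 4.3 therefore computes all $f_p$ in an additional depth $3\delta J$. In the second formula, each entry is a sum of at most $\rho^4+\rho^8$ products. Thus $\xi_J,\dots,\xi_1$ are obtained in depth $\delta$ each. Both substitutions use $\nu\rho^{O(1)}$ gates.

The total depth is $O((J+\log k)\log\rho)$. Since $J\log\rho\le\log\nu+\log\rho$, the theorem follows. $\square$

*Remark 4.1.* The formulas contain no division and use neither symmetry nor a bound on the norm of $G$. They also define arithmetic circuits, with the same bounds and $w=1$, for entries in any commutative ring.

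## 5. Depth estimate

We now prove Theorem 2.1. We first fix the parameters of Algorithm 2.1.

**Lemma 5.1.** *The entries of $\Phi$ can be rounded to binary numbers of $O(L)$ digits, with zeros kept, so that the following holds. There are a power of two $\tau$, with $\log(1/\tau)=O(\log n)$, and an integer $t\le n^C$, both independent of $K$ and $b$, for which Algorithm 2.1 satisfies $|u-\tilde u|_1\le\varepsilon|u|_1$.*

*Proof.* Let $F=K_0^{1/2}\Phi$. Before rounding,
$$|F^TK_0^{1/2}v|^2=\sum_{l,i}|P_i^lv|_1^2,$$
where $|\cdot|$ is the Euclidean norm. By Theorem 3.1, the spectrum of $FF^T$ lies in $[c/L,CL]$.

By (1), the entries and the dimensions of $\Phi$ are at most $2^{CL}$. Rounding to a sufficiently large multiple of $L$ binary places changes $F$ by at most $\frac12(c/L)^{1/2}$ in norm. Hence, after rounding, $F$ has rank $N$ and its nonzero singular values lie in $[1/\gamma,\gamma]$, for a power of two $\gamma$ with $1\le\gamma\le C\sqrt L$.

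Let $X$ be the range of $F^T$. There is a vector $\xi^*\in X$ with $\Phi\xi^*=u$ and $|\xi^*|\le\gamma|u|_1$. It satisfies $G\xi^*=g$. We have
$$G=F^T\big(K_0^{-1/2}KK_0^{-1/2}\big)F.$$
By Assumption 2.1(b), $G^TG$ maps $X$ into itself and has its eigenvalues on $X$ in $[\gamma^{-4}\kappa^{-2},\gamma^4]$.

Take $\tau=\gamma^{-4}$. From (4),
$$\xi^*-\xi_t=(I-\tau G^TG)^t\xi^*,\tag{16}$$
and therefore
$$|u-\Phi\xi_t|_1=|F(\xi^*-\xi_t)|\le\gamma^2\big(1-\gamma^{-8}\kappa^{-2}\big)^t|u|_1.$$
It suffices to take $t=\lceil\gamma^8\kappa^2\ln(\gamma^2/\varepsilon)\rceil$. $\square$

Let $\Lambda$ consist of two copies of the set of columns of $\Phi$. Each $\lambda\in\Lambda$ has a level $l(\lambda)$ and a cube $Q(\lambda)$. Let $\Gamma$ join two indices when their cubes intersect. Order $\Lambda$ so that coarser levels are larger, and arbitrarily within each level.

**Lemma 5.2.** *The matrix*
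$$\mathcal G=\begin{pmatrix}0&G^T\\G&0\end{pmatrix}$$
*is supported on $\Gamma$, and $\operatorname{wcol}_s\le2DL(8s+1)^d$ for every $s$.*

*Proof.* Suppose that $\Phi_{x\lambda}K_{xy}\Phi_{y\mu}\ne0$. By Assumption 2.1(a), some element contains both $x$ and $y$. This element lies in $\omega_x\subset Q(\lambda)$ and in $\omega_y\subset Q(\mu)$. The first assertion follows.

If $\lambda\in B_s(\pi)$, all cubes on the connecting walk have side at most $4\cdot2^{-l(\pi)}$. The centers of $Q(\lambda)$ and $Q(\pi)$ are thus within $4s\,2^{-l(\pi)}$ of each other in the maximum norm. For fixed $\lambda$, this leaves at most $(8s+1)^d$ cubes on each of the $L$ levels. Each cube carries at most $2D$ indices. $\square$

*Proof of Theorem 2.1.* The circuit has three stages. All its arithmetic is exact.

First, it forms $G$ and $g$. A row of $\Phi$ has at most $2^dLD\le n^C$ nonzero entries, and $K$ has at most $CN$. Thus there are at most $Nn^C$ products $\Phi_{x\lambda}K_{xy}\Phi_{y\mu}$ and $\Phi_{x\lambda}b_x$. Each entry of $G$ or $g$ is a sum of at most $CN$ of them. This takes depth $O(\log N+\log n)$ and size $Nn^C$. After multiplication by a fixed power of two, the entries are integers of $O(w+L)$ digits.

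Second, it applies Theorem 4.1 to $\mathcal G$ and the vector $(0,g)^T$, with $k=2t$. We have $\nu\le Nn^C$, and $\log N\le CL$ by (1). Hence $s\le n^C$, and Lemma 5.2 gives $\rho\le n^C$. This stage therefore has depth $O(\log N+\log^2n)$ and size $Nn^C$. After undoing the scaling, which only moves the binary point, it has produced the vectors
$$\mathcal G^{2j-1}\binom0g=\binom{(G^TG)^{j-1}G^Tg}{0},\qquad1\le j\le t.$$

Third, it evaluates the binomial expansion of (16),
$$\xi_t=\sum_{j=1}^t(-1)^{j-1}\binom tj\tau^j\,(G^TG)^{j-1}G^Tg,$$
and then $\tilde u=\Phi\xi_t$. Every entry in these two steps is a sum of at most $n^C$ products of numbers with at most $n^C$ digits. This takes depth $O(\log n)$ and size $Nn^C$.

The error bound is that of Lemma 5.1. $\square$

*Remark 5.1.* The same proof covers systems with a fixed number of components, such as linear elasticity with Dirichlet conditions, provided that Assumption 2.1 holds with a block diagonal $K_0$. One applies $\Phi$ to each component, which multiplies $D$ by the number of components.

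*Remark 5.2.* On a uniformly refined hierarchy, the nodal basis functions of all levels, as used in the multilevel diagonal scaling of [24, Sect. 4], satisfy $\operatorname{wcol}_s\le CLs^d$ for $s\ge1$. The proof is that of Lemma 5.2. In that setting these functions, suitably scaled, can serve as the columns of $\Phi$, and no local spaces have to be constructed.

## 6. Lower bounds

In this section $d=3$. We take a cube of side $1/2$, divide it into cubic cells whose width $h$ is a power of two, and use the standard Kuhn subdivision of each cell into six tetrahedra. For any choice of $\mathcal N$, we then have
$$K_0=h(6I-S_0),$$
where $S_0$ is the adjacency matrix of the cubic grid restricted to $\mathcal N$.

The first bound is the familiar one; cf. [23]. We include a proof for our model.

**Proposition 6.1.** *Let all interior vertices be free, and let $\varepsilon\le ch$ with $c$ small enough. Any circuit that has the error guarantee of Theorem 2.1 for $K=K_0$, with output numbers of $\ell$ bits, has depth at least $\log_2(N/\ell)-C$.*

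*Proof.* We use the standard bounds for the discrete Green's function [12]. They give $(K_0^{-1})_{xx}\le C/h$ for all $x$, and $(K_0^{-1})_{xy}\ge c'$ for $x,y$ in a fixed smaller concentric cube. Fix $x$ in that cube.

For $b=0$, the output must be zero. If $b$ is the unit vector at a node $y$ of the smaller cube, then
$$|u(x)-\tilde u(x)|\le(K_0^{-1})_{xx}^{1/2}\,\varepsilon|u|_1\le C\varepsilon/h<c'\le u(x).$$
Hence $\tilde u(x)\ne0$. The $\ell$ bits of $\tilde u(x)$ thus depend on at least $cN$ input bits. In depth $\Delta$, they can depend on at most $\ell2^\Delta$. $\square$

The second term of the depth bound is tied to a basic problem of circuit complexity. Reachability in a directed graph with $q$ vertices can be decided in depth $O(\log^2q)$ by repeated squaring, and we know of no bound of smaller order.

**Proposition 6.2.** *Suppose that Theorem 2.1 held, for $d=3$ and $\kappa=40$, with depth $O(\log N)+o(\log^2n)$. Then directed reachability could be decided by circuits of polynomial size and depth $o(\log^2q)$.*

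*Proof.* Let $\mathcal N$ consist of the interior grid points at least two of whose integer coordinates are even. The grid edges between these points form a cubic lattice with every edge subdivided once. This graph is bipartite, with degrees at most $6$ on one side and at most $2$ on the other. Thus the adjacency matrix $S$ of any directed subgraph satisfies
$$\|S\|_2\le\|S_0\|_2\le\sqrt{12}<4.$$
The spectrum of $K_0$ lies in $[2h,10h]$. The matrix $K=\frac h8(6I-S)$ has its singular values in $[h/4,5h/4]$. It therefore satisfies Assumption 2.1 with $\kappa=40$.

We have
$$K^{-1}=\frac4{3h}\sum_{j\ge0}6^{-j}S^j.$$
Consequently, $(K^{-1})_{xy}$ is zero if there is no directed path from $x$ to $y$, and is at least $6^{-N}$ otherwise. Let $b$ be the unit vector at $y$. A solution with $\varepsilon=2^{-CN}$ distinguishes the two cases, by a comparison of depth $O(\log n)$. Here $n=O(N)$.

It remains to embed a directed graph on $q$ vertices. Represent vertex $i$ by the $i$-th row of one horizontal plane of the lattice, together with the $i$-th column of the next plane. Let both be traversable in either direction, and join them in both directions where they cross. For $i\ne j$, include the vertical connection from row $i$ to column $j$ exactly when $(i,j)$ is an arc. This preserves reachability and requires $N=O(q^3)$. Each entry of $S$ is a constant or an input bit. The assumed depth is then $o(\log^2q)$. $\square$

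Proposition 6.2 is a reduction and not an unconditional lower bound. We also leave open whether the depth of Theorem 2.1 can be attained, for measurable coefficients, with the $O(N\log(1/\varepsilon))$ arithmetic work of the sequential multilevel iteration.
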